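# Wide Piecewise Linear Networks Can Be Compressed by a Second Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Fix the number $n\ge2$ of inputs and a continuous, nonaffine, piecewise linear activation, such as the ramp sigmoid or the rectifier. We prove that every network with one hidden layer of $N$ units is, on the unit cube, a uniform limit of networks with two hidden layers and $N^{n/(n+1)+o(1)}$ units in all. The saving therefore applies to every function being approximated and to every accuracy. For the logistic function and similar analytic sigmoids it holds up to a factor polylogarithmic in the weights and the accuracy. Whether the exponent $n/(n+1)$ is optimal remains open.**

Kůrková (1991) turned the superposition theorem of Kolmogorov (1957) into a construction of perceptron networks with two hidden layers. Since one hidden layer already approximates all continuous functions, she ended by asking whether the second layer can substantially reduce the number of units. Later work has given two kinds of partial answers:

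1. There are specially constructed functions for which the second layer brings a saving exponential in the dimension (Eldan and Shamir 2016).
2. For the worst functions of a smoothness class, additional layers of rectifiers reduce the number of units roughly to its square root (Shen *et al.* 2019, 2022; Nagler 2026).

Neither answer covers an arbitrary given function. The hardest case is a function ideally suited to one hidden layer, namely the output of such a network with $N$ unrelated units. In one variable this is a broken line, and $O(\sqrt N)$ rectifiers in two layers suffice (Shen *et al.* 2019; Daubechies *et al.* 2022). Shen *et al.* deduced that the second layer doubles the exponent of approximation of every function on an interval, and left the case of several variables open. There the units bend along hyperplanes that cross one another and cannot be handled in order. We know of no earlier bound $N^{1-c}$ with $c>0$ in any dimension $n\ge2$. We shall prove one in every dimension.

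A network of type $\sigma$ with one hidden layer computes an affine combination of units $\sigma(\ell_i(x))$, where the $\ell_i$ are affine functions. With two hidden layers it computes

$$c_0+\sum_{j=1}^{N_2}c_j\,\sigma\Big[b_j+\sum_{i=1}^{N_1}a_{ji}\,\sigma(\ell_i(x))\Big].\tag{1.1}$$

We call an expression of the kind in brackets a *first-layer function*. Biases are counted among the weights, and $\|\cdot\|$ is the supremum norm on $I^n=[0,1]^n$.

An activation is *piecewise linear* if it is continuous, has finitely many affine pieces, and is not affine. The rectifier $u_+=\max(u,0)$ is an example. A function $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$ is a *sectorial sigmoid* if it extends to a bounded holomorphic function on $\{|\operatorname{Im}z|<a(1+|\operatorname{Re}z|)\}$ for some $a>0$. Examples are the logistic function, the normalized arctangent, and the Gaussian distribution function.

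To see where the saving comes from, collect the $N$ hyperplanes into about $r$ narrow bundles. On either side of a bundle its units add up to an affine function, so they matter individually only inside it. A theorem from computational geometry allows us to choose the bundles so that each point is inside only $O(r^{1-1/n})$ of them. Many bundles can then share the same units of the second layer. The first layer detects which bundles contain the input and feeds their parameters to the shared units.

Two difficulties remain. First, bundles that share units may contain the same point, and then their parameters arrive added together. We separate them by an exact identity in which the wrong terms cancel. Second, continuous units cannot switch abruptly from one bundle to another, so there are thin gaps where the output is uncontrolled. As in Kolmogorov's construction, we use several shifted copies, so that every point avoids the gaps of some copy. Such copies can be combined by taking medians in further layers (Lu *et al.* 2021). We combine them by difference operators, which need no further layer.

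In the following statements and their proofs, $C$ denotes constants depending only on $n$, $\gamma$, and $\sigma$.

**Theorem 1.** *Let $n\ge2$, $\gamma>0$, and let $\sigma$ be piecewise linear. Let $g$ be computed by one hidden layer of $N$ units of type $\sigma$, with weights bounded in absolute value by $B\ge1$. For every $r\in[2,N]$ and $\epsilon\in(0,1)$ there is a network $G$ of the form 1.1 such that*

$$\|g-G\|<\epsilon,\qquad N_1\le Cr,\qquad N_2\le CNr^{\gamma-1/n}.$$

*Its weights are bounded by $(NB/\epsilon)^C$.*

The bounds on the numbers of units involve neither $B$ nor $\epsilon$. Denote by $\nu_k(f,\epsilon)$ the least total number of hidden units with which $k$ hidden layers of type $\sigma$ approximate $f$ with error less than $\epsilon$. Applying Theorem 1 to a smallest such network with one hidden layer, with $r$ of order $N^{n/(n+1)}$, gives the following answer to Kůrková's question.

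**Corollary.** *Let $n\ge2$, $\gamma>0$, and let $\sigma$ be piecewise linear. For every continuous $f:I^n\to\mathbb R$ and every $\epsilon>0$,*

$$\nu_2(f,\epsilon)\le C\,\nu_1(f,\epsilon)^{\,n/(n+1)+\gamma}.$$

*The same holds for approximation of any $f\in L^p(I^n)$ in the norm of that space. In particular, if one hidden layer of $N$ units approximates $f$ with error $O(N^{-\alpha})$, $\alpha>0$, then two hidden layers with $N$ units in all achieve $O(N^{-\alpha'})$ for every $\alpha'<\alpha(n+1)/n$.*

**Theorem 2.** *Let $n\ge2$, $\gamma>0$, and let $\sigma$ be a sectorial sigmoid. Let $g$ be computed by one hidden layer of $N\ge2$ units of type $\sigma$, with weights bounded in absolute value by $B\ge2$. For every $\epsilon\in(0,1)$ there is a network $G$ of the form 1.1 with $\|g-G\|<\epsilon$ and*

$$N_1+N_2\le C\,N^{\,n/(n+1)+\gamma}\log^{n+5}(NB/\epsilon).$$

The proof of Theorem 1 uses three lemmas. The first puts hyperplanes in general position.

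**Lemma 1.** *Let $v_1,\dots,v_J$ be affine functions on $\mathbb R^n$ and let $\delta>0$. There are $h_1,\dots,h_J\in[0,\delta]$ such that the functions $v_j+h_j$ are distinct and, at each point, at most $n$ of them have absolute value at most $\delta/(4(n+1)J^{n+1})$.*

*Proof.* Call this bound $\eta$, and choose the $h_j$ independently and uniformly. The linear parts of any $n+1$ of the functions satisfy a linear relation with coefficients $\theta_j$, where $\max|\theta_j|=1$. Then $\sum\theta_j(v_j+h_j)$ is constant. If these $n+1$ functions are all bounded by $\eta$ at some point, the constant has absolute value at most $(n+1)\eta$. This event has probability at most $2(n+1)\eta/\delta$. The sum over all choices of $n+1$ functions is at most $1/2$, and the functions are almost surely distinct. ∎

The bundles come from the partition theorem of Matoušek (1992), which we use in the following form. For $2\le r\le N$, any $N$ points in $\mathbb R^n$ can be divided into $O(r)$ nonempty classes of $O(N/r)$ points, each enclosed in a relatively open simplex, so that every hyperplane crosses $O(r^{1-1/n})$ of the simplices. The simplices may be unbounded or of lower dimension. A hyperplane crosses a simplex if it meets it without containing it. The implied constants depend only on $n$.

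Let $\mathcal L$ be the set of functions

$$\ell(x)=x_n+\sum_{p<n}w_px_p+b,\qquad |w_p|\le1,\quad |b|\le n+1.$$

Through their coefficients we identify $\mathcal L$ with a box in $\mathbb R^n$.

**Lemma 2.** *Let $2\le r\le N$ and $\delta>0$. Let $\ell_1,\dots,\ell_N\in\mathcal L$ be distinct, and suppose that at each point at most $n$ of them have absolute value at most $2\delta$. They can be divided into $R\le Cr$ bundles of at most $CN/r$ members, with the following properties.*

*(a) The members of bundle $q$ are convex combinations of functions $v_{q0},\dots,v_{qn}\in\mathcal L$.*

*(b) For every $x$, the interval $[\min_kv_{qk}(x),\max_kv_{qk}(x)]$ meets $[-\delta,\delta]$ for at most $Cr^{1-1/n}$ bundles $q$.*

*Proof.* Apply the partition theorem. The closure of each simplex meets $\mathcal L$ in a polytope with at most $C$ vertices. By Carathéodory's theorem, each member of the class is a convex combination of $n+1$ of these vertices, repetitions allowed. Splitting the class according to the vertices used gives at most $C$ bundles satisfying (a).

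If the interval in (b) meets $[-\delta,\delta]$, then the simplex from which the bundle came contains some $\ell$ with $|\ell(x)|<2\delta$. Either this inequality holds throughout the simplex, or the simplex is crossed by one of the two hyperplanes $\{\ell:\ell(x)=\pm2\delta\}$. The first case occurs for at most $n$ simplices by hypothesis, and the second for at most $Cr^{1-1/n}$. ∎

The third lemma recovers a sum of arbitrary nonlinear terms from linear combinations of their arguments, provided that few terms are present. Put $Z=\{-1,0,1\}^n$, and write $[T=0]$ for the indicator of the condition $T=0$.

**Lemma 3.** *For natural numbers $s$ and $R$ there is a list of at most $C_s(\log_2 2R)^{s^2}$ signed triples $(Y,\zeta,T)$ with the property below. Here $Y\subseteq\{1,\dots,R\}$, $\zeta\in Z\setminus\{0\}$, and $T$ is an affine function of $z=(z_1,\dots,z_R)\in(\mathbb R^n)^R$ with integer coefficients bounded by $(2R)^{C_s}$. The constant $C_s$ depends only on $n$ and $s$.*

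*For every $z\in Z^R$ with at most $s$ nonzero entries, all vectors $y_1,\dots,y_R$, and every real function $F$,*

$$\sum_{q:\,z_q\ne0}F(z_q,y_q)=\sum_{(Y,\zeta,T)}\pm\,[T(z)=0]\;F\Big(\zeta,\ \sum_{q\in Y}\frac{\langle z_q,\zeta\rangle}{|\zeta|^2}\,y_q\Big).\tag{1.2}$$

*Proof.* Write the indices $q$ as binary strings of a common length $\lambda\le\log_22R$. We use the compressed search trees of Morrison (1968).

A *$j$-test* is an ordered rooted tree with $j$ leaves in which every inner node has two children. Each inner node is labeled by a position $p\le\lambda$, and each leaf $a$ by some $\zeta_a\in Z\setminus\{0\}$. For $j\le s$ there are at most $C_s\lambda^{j-1}$ such tests. An index descends from the root, turning left or right according to its digit in the labeled position. Let $Y_a$ be the set of indices reaching leaf $a$, and let $\pi_p(q)$ be the integer formed by the first $p-1$ digits of $q$.

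We say that $z$ *passes* the test if it satisfies the following linear equations:

(i) $\sum_{q\in Y_a}z_q=\zeta_a$ for every leaf $a$;

(ii) for every inner node, with label $p$, the number $\sum_{q\in Y_a}\pi_p(q)\langle z_q,\zeta_a\rangle/|\zeta_a|^2$ is the same for all leaves $a$ below that node.

Let $\tau_j(z)$ be the number of $j$-tests passed. The sets $Y_a$ are disjoint, so by (i), $\tau_j(z)=0$ when the support of $z$ has fewer than $j$ elements.

Suppose that the support has exactly $j$ elements. Then (i) says that each $Y_a$ contains exactly one of them, with entry $\zeta_a$. Condition (ii) says that the support elements reaching an inner node agree before its position $p$. Since both children are reached, $p$ is the first position in which these elements do not all agree. Moreover, a node is a leaf exactly when a single support element reaches it. These rules determine the test from the root downward, and the test so determined is passed. Hence $\tau_j(z)=1$.

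It follows that, for $z$ with at most $s$ nonzero entries, the product $\prod_{j<i\le s}(1-\tau_i(z))$ is $1$ if the support has at most $j$ elements and $0$ otherwise. The left side of equation 1.2 therefore equals

$$\sum_{j=1}^s\ \sum_{j\text{-tests}}[z\text{ passes}]\prod_{j<i\le s}(1-\tau_i(z))\ \sum_aF\Big(\zeta_a,\sum_{q\in Y_a}\frac{\langle z_q,\zeta_a\rangle}{|\zeta_a|^2}y_q\Big).$$

Expanding the products gives at most $C_s\lambda^{s^2}$ signed terms. Each contains the indicator of a system of at most $C_s$ equations $T_i(z)=0$. After clearing denominators, the $T_i$ have integer coefficients and are bounded on $Z^R$ by an integer $V\le C_sR^2$. On $Z^R$ the system is equivalent to the single equation $\sum_i(2V+1)^iT_i(z)=0$. ∎

**Proof of Theorem 1.** We call a quantity *polynomial* if it is bounded by $(NB/\epsilon)^C$.

*Step 1: Normalization.* A piecewise linear $\sigma$ is an affine function plus a linear combination of finitely many shifted rectifiers. Conversely, on $[-U,U]$ with $U\ge1$, the rectifier is an affine combination of two units of type $\sigma$ with weights at most $CU$. One unit works near a breakpoint, and the other inside a piece of nonzero slope. So it suffices to treat $\sigma(u)=u_+$.

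Affine functions are first-layer functions, since $x_p=(x_p)_+$ on the cube. Any first-layer function $u$ passes through the second layer as $u_+-(-u)_+$. We may thus discard all units that are affine on the cube. In each remaining unit, divide $\ell_i$ by a linear coefficient of largest absolute value, using $(-\ell)_+=\ell_+-\ell$ if necessary. Sort the units by the position of this coefficient and by the sign of the output weight, and treat the resulting $2n$ sums in parallel. After renaming variables, adding zero terms, and rescaling $g$ and $\epsilon$ by polynomial factors, we may assume that

$$g=\sum_{i=1}^Nc_i(\ell_i)_+,\qquad 0\le c_i\le1,$$

where the $\ell_i\in\mathcal L$ have constant terms in $[-n,n]$.

By Lemma 1, after increasing each constant term by at most $\epsilon/(2N)$, the hypothesis of Lemma 2 holds for some $\delta$ with $1/\delta$ polynomial. This changes $g$ by at most $\epsilon/2$. We are free to decrease $\delta$, so it suffices to approximate the new $g$ within $CN\delta$.

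*Step 2: Localization to bundles.* Apply Lemma 2. Adding terms with zero coefficients, we may number the members of each bundle by $a=1,\dots,M$, where $M\le CN/r$. Write them as convex combinations $\ell_{qa}=\sum_k\lambda_{qak}v_{qk}$, and put

$$y_{qa}(x)=\big(c_{qa}\lambda_{qak}v_{qk}(x)\big)_{k=0}^n.$$

On the cube, the absolute values of the coordinates of this vector sum to at most $K=2n+1$.

For $S\subseteq\{0,\dots,n\}$, $y\in\mathbb R^{n+1}$, and an auxiliary real variable $t$, define the mixed difference

$$\Delta_S(y,t)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\Big(\sum_{k\in A}y_k-t\Big)_+.$$

Pairing $A$ with $A\cup\{k\}$ shows that

$$|\Delta_S(y,t)|\le2^n|y_k|\qquad\text{for all }k\in S\text{ and all }t.\tag{1.3}$$

By Möbius inversion, $(\sum_ky_k)_+=\sum_S\Delta_S(y,0)$. If $|S|\ge2$ and the $y_k$ with $k\in S$ are all nonnegative or all nonpositive, then $\Delta_S(y,0)=0$.

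Let $H(u)=1$ for $u>0$ and $H(u)=0$ otherwise, and set

$$z_q(x)=\big(H(v_{qk}(x))-H(v_{q0}(x))\big)_{k=1}^n\in Z.$$

For $\zeta\in Z$ put $\zeta_0=0$. Let $F(\zeta,y,t)$ be the sum of $\Delta_S(y,t)$ over those $S$ on which $k\mapsto\zeta_k$ is not constant. In particular $F(0,y,t)=0$. With

$$\Phi(x,t)=\sum_{a}\sum_{q}F\big(z_q(x),y_{qa}(x),t\big),$$

the preceding observations give

$$g(x)=\sum_{q,k}\Big(\sum_ac_{qa}\lambda_{qak}\Big)\big(v_{qk}(x)\big)_++\Phi(x,0).\tag{1.4}$$

The first sum is a first-layer function using $(n+1)R$ units. It remains to approximate $\Phi(x,0)$. Note that $\Phi(x,t)=0$ for $t\ge K$.

Apply Lemma 1 to a list in which every $v_{qk}$ is repeated $n+1$ times. We obtain copies $v_{qk}^m$, $m=0,\dots,n$, with $0\le v^m_{qk}-v_{qk}\le\delta$. We also obtain $\eta>0$, with $1/\eta$ polynomial, such that

$$\text{for each }x,\ \text{at most }n\text{ triples }(q,k,m)\text{ satisfy }|v^m_{qk}(x)|\le(n+1)\eta.\tag{1.5}$$

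Define $z^m_q$ from the $v^m_{qk}$ in the same way as $z_q$. Define $\Phi^m$ by substituting $z_q^m$ for $z_q$, leaving the $y_{qa}$ unchanged. If a set $S$ contributes to only one of $F(z_q,y_{qa},t)$ and $F(z^m_q,y_{qa},t)$, it contains some $k$ with $|v_{qk}(x)|\le\delta$. Hence inequality 1.3 gives

$$|\Phi^m(x,t)-\Phi(x,t)|\le CN\delta\qquad(x\in I^n,\ t\in\mathbb R).\tag{1.6}$$

*Step 3: Sharing units.* Fix $m$. By Lemma 2(b), the support of $z^m(x)=(z^m_1(x),\dots,z^m_R(x))$ has at most $D=Cr^{1-1/n}$ elements. It is determined by the position of $x$ relative to $(n+1)R$ half-spaces, so at most $Cr^n$ different supports occur.

As in two-level hashing (Fredman *et al.* 1984), assign the bundles independently and uniformly to $Q=\lceil Dr^{\gamma/2}\rceil$ buckets. The probability that some support has more than $s$ elements in one bucket is at most

$$Cr^nD^{s+1}Q^{-s}\le Cr^{\,n+1-s\gamma/2},$$

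where $C$ does not depend on $s$. Since $r\ge2$, this is less than $1$ for some $s$ depending only on $n$ and $\gamma$. Fix an assignment for which this event does not occur.

For each bucket and each $a$, apply Lemma 3 to the vector $z^m(x)$ with the entries outside the bucket replaced by zero, and to the vectors $y_{qa}(x)$. Writing out each $F$ as a signed sum of rectifiers, we obtain

$$\Phi^m(x,t)=\sum_\nu\pm\,[T_\nu(x)=0]\,\big(u_\nu(x)-t\big)_+.\tag{1.7}$$

The number of terms is at most $CMQ(\log_22R)^{s^2}\le CNr^{\gamma-1/n}$. Each $T_\nu$ is an integer affine combination of the functions $H(v^m_{qk}(x))$. Each $u_\nu$ is a linear combination of the functions $H(v^m_{qk}(x))\,x_p$, where $0\le p\le n$ and $x_0=1$. All coefficients are polynomial.

*Step 4: Continuous units outside the gaps.* Call $x\in I^n$ *$m$-regular* if $|v^m_{qk}(x)|>\eta$ for all $q$ and $k$. At such a point, for $v=v^m_{qk}(x)$,

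$$H(v)\,x_p=\frac{(v+\eta x_p)_+-v_+}{\eta}.$$

Substituting the right side turns $T_\nu$ and $u_\nu$ into first-layer functions $\tilde T_\nu$ and $\tilde u_\nu$. All of them use the same $CR$ units.

Put $t_0=(n+1)n^3K$, choose a polynomial $U\ge t_0+\max_\nu\|u_\nu\|$, and let

$$\rho(u)=u_+-2(u-U)_++(u-2U)_+.$$

This function equals $u_+$ for $u\le U$ and vanishes for $u\ge2U$. With the signs of equation 1.7, set

$$\Psi^m(x,t)=\sum_\nu\pm\,\rho\big(\tilde u_\nu(x)+3U\tilde T_\nu(x)-t\big).$$

Since $T_\nu$ takes integer values,

$$\Psi^m(x,t)=\Phi^m(x,t)\qquad\text{if }x\text{ is }m\text{-regular and }|t|\le t_0.\tag{1.8}$$

*Step 5: Removing the gaps.* For $j=1,\dots,n$, let $\kappa_j(u)$ be the trapezoid equal to $1$ for $|u|\le j\eta$, equal to $0$ for $|u|\ge(j+1)\eta$, and linear in between. Define the first-layer functions

$$\beta_{mj}(x)=\sum_{q,k}\kappa_j\big(v^m_{qk}(x)\big).$$

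They require $CR$ further units, and by 1.5 they take values in $[0,n]$.

Fix $x$. Consider the commuting operators $\nabla_h\varphi(t)=\varphi(t)-\varphi(t+h)$ on functions of $t$, and put

$$P_m=\prod_{i,j=1}^n\nabla_{K(i-\beta_{mj}(x))},\qquad P=\prod_{i,j=1}^n\nabla_{Ki}.$$

We claim that $P_m=0$ if $x$ is not $m$-regular. In that case one of the $v^m_{qk}$ contributes $1$ to every $\beta_{mj}(x)$. By 1.5, at most $n-1$ others contribute at all, and each of these contributes a noninteger amount for at most one $j$. So some $\beta_{mj}(x)$ is an integer between $1$ and $n$, and $P_m$ contains the factor $\nabla_0=0$.

Again by 1.5, for at least one of the $n+1$ values of $m$ all the $\beta_{mj}(x)$ vanish, and then $P_m=P$. Thus $\prod_m(P-P_m)=0$. By telescoping, the operators

$$L_m=P^{\,n-m}\,P_m\prod_{l<m}(P-P_l)$$

satisfy $\sum_{m=0}^nL_m=P^{n+1}$. Apart from the identity, all shifts in the expansion of $P^{n+1}$ are by at least $K$. Since $\Phi(x,t)=0$ for $t\ge K$,

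$$\sum_m\big(L_m\Phi(x,\cdot)\big)(0)=\Phi(x,0).\tag{1.9}$$

Now define

$$G_0(x)=\sum_m\big(L_m\Psi^m(x,\cdot)\big)(0).$$

Each $L_m$ expands, in a way independent of $x$, into a signed sum of at most $C$ shifts. The amount of each shift is an affine combination of the functions $\beta_{lj}(x)$, and is at most $t_0$ in absolute value. Hence $G_0$ has the form 1.1, with $N_1\le Cr$, $N_2\le CNr^{\gamma-1/n}$, and polynomial weights.

In the definition of $G_0$ we may replace $\Psi^m$ by $\Phi^m$. If $x$ is $m$-regular this follows from equation 1.8, and otherwise $L_m=0$. Then 1.6 and 1.9 give $|G_0(x)-\Phi(x,0)|\le CN\delta$ at every point of the cube. Together with equation 1.4, this proves the theorem. ∎

To pass to smooth sigmoids we need one more lemma. Its proof is a standard use of the exponentially convergent trapezoidal rule (see Trefethen and Weideman 2014).

**Lemma 4.** *Let $\sigma$ be a sectorial sigmoid and let $0<\theta<1/2$. On $[-1,1]$, the rectifier is within $\theta$ of an affine combination of at most $C\log^2(1/\theta)$ functions $\sigma'(wu+b)$.*

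*Proof.* By Cauchy's estimate, $\sigma'$ tends to $0$ at $\pm\infty$. It therefore attains a positive maximum at some real $b$. The function

$$\varphi(u)=2\sigma'(b)-\sigma'(b+u)-\sigma'(b-u)$$

is even, nonnegative on the real line, and not identically zero. In some sector $|\arg u|\le a'$ it is holomorphic and bounded by $C\min(1,|u|^2)$. So $\psi(y)=e^{-y}\varphi(e^y)$ is holomorphic and $O(e^{-|\operatorname{Re}y|})$ in the strip $|\operatorname{Im}y|\le a'$, and $c=\int_{\mathbb R}\psi>0$.

Shifting the contour in the Fourier transform of $\psi$ and using Poisson summation gives

$$h\sum_{k\in\mathbb Z}\psi(y+kh)=c+O(e^{-2\pi a'/h})$$

uniformly for real $y$ and $0<h\le1$. With $y=\log|u|$ this becomes

$$|u|=\frac hc\sum_{k\in\mathbb Z}e^{-kh}\varphi(e^{kh}u)+O(e^{-2\pi a'/h}),\qquad|u|\le1.$$

The $k$th summand is $O(e^{-|k|h})$. Take $1/h=C\log(1/\theta)$ and keep the terms with $|k|h\le C\log(1/\theta)$.

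Finally, $u_+=(u+|u|)/2$. If $\sigma''(b_1)\ne0$, then $u$ is the uniform limit of $(\sigma'(b_1+\tau u)-\sigma'(b_1))/(\tau\sigma''(b_1))$ as $\tau\to0$. ∎

**Proof of Theorem 2.** We may assume $\gamma\le1/(n+1)$. Put $L=\log(NB/\epsilon)$. The arguments of the units of $g$ lie in $[-U,U]$, where $U\le CB$ is a power of two. Cut this interval at $\pm1,\pm2,\pm4,\dots$ into at most $CL$ pieces.

Around each piece, $\sigma$ is bounded and holomorphic in a Bernstein ellipse of fixed shape. On each piece it is therefore within $\epsilon/(8NB)$ of a polynomial of degree at most $d$, where $d\le CL$. Adding an affine function to match the endpoint values at most doubles the error. The resulting continuous piecewise polynomial has the form

$$p_0(u)+\sum_tp_t(u)\,(u-t)_+,$$

where $t$ runs over the cutting points. Its polynomial pieces are bounded by $2$ on subintervals of $[-U,U]$ of length at least $1$. So the coefficients of $p_0$ and the $p_t$ are at most $(CU)^{2d}\le e^{CL^2}$.

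Substituting this for $\sigma$ and expanding, we find that $g$ is within $\epsilon/4$ of

$$\sum_{|\mu|\le d}x^\mu g_\mu(x).$$

Here each $g_\mu$ is computed by one hidden layer of at most $CNL$ rectifiers, with weights at most $e^{CL^2}$. By Theorem 1, $g_\mu$ is within $\epsilon/(4(d+1)^n)$ of a rectifier network with two hidden layers, at most $C(NL)^{n/(n+1)+\gamma}$ units, and weights at most $e^{CL^2}$.

The arguments of all units of these networks are bounded by some $V=e^{CL^2}$. Replace every rectifier by the approximant of Lemma 4, rescaled to $[-2V,2V]$. The arguments in the second layer change by at most $e^{CL^2}\theta$, so they remain in this interval when $\theta$ is small. The outputs then also change by at most $e^{CL^2}\theta$. Thus $\theta=e^{-CL^2}$, with a sufficiently large constant, adds a total error of at most $\epsilon/4$ and multiplies the number of units by at most $CL^4$.

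We now have an approximation of $g$ within $3\epsilon/4$ of the form

$$\sum_jp_j(x)\,\sigma'(\xi_j(x)).$$

The $p_j$ are polynomials of degree at most $d$, and the $\xi_j$ are affine combinations of functions $\sigma'(\ell_i(x))$. Purely polynomial terms are included by allowing constant $\xi_j$. The indices $i$ and $j$ take at most $CN^{n/(n+1)+\gamma}L^{n+5}$ values.

Replace each term by $(\sigma(\xi_j+\tau p_j)-\sigma(\xi_j))/\tau$, with $\tau$ so small that the total error stays below $\epsilon$. It remains to approximate the $\xi_j$ and $p_j$ arbitrarily well by first-layer functions. Each $\sigma'(\ell_i)$ takes two units. For the polynomials we follow Mhaskar (1996). Since $\sigma$ is analytic and not a polynomial, there is a point $b_0$ at which none of its derivatives vanishes. The monomial $x^\mu$ is a multiple of $\partial_w^\mu\sigma(w\cdot x+b_0)$ at $w=0$. Finite differences therefore approximate all the $p_j$ using the same $(d+1)^n$ units, with $w\in\tau'\{0,\dots,d\}^n$ and $\tau'$ small. ∎

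Other general transformations of networks are known. Vardi *et al.* (2022) exchange width for growing depth, and Brunck *et al.* (2026) simulate every rectifier network exactly with two hidden layers. Those results concern the shape of a network, whereas Theorem 1 reduces its number of units. It does not reduce the number of weights.

Because the corollary assumes no smoothness, it improves rates even on the classes best adapted to one hidden layer. On the closed convex hull of rectifier units with bounded weights, one hidden layer has uniform error $O(N^{-(n+3)/(2n)})$ (Siegel 2023). This exponent is optimal when the sum of the absolute output weights stays bounded (Siegel and Xu 2024). Two hidden layers achieve every exponent below $(n+1)(n+3)/(2n^2)$. In the plane this replaces $5/4$ by any number below $15/8$.

Some restriction on the sigmoid is necessary. A threshold network with $N$ units in its first layer takes at most $N+1$ values along an edge of the cube, whatever its depth. So it approximates $f(x)=x_1$ no better than a staircase of $N$ units.

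The exponent in the corollary cannot be smaller than $1/2$. One hidden layer of $O(N)$ rectifiers takes arbitrary values at $N$ collinear points, while two hidden layers with $S$ piecewise linear units have Vapnik–Chervonenkis dimension $O(S^2\log S)$ (Bartlett *et al.* 1998). We have not closed the gap between $1/2$ and $n/(n+1)$. In particular, we do not know whether the full doubling of the rate found by Shen *et al.* on an interval extends to any $n\ge2$.
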